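# Learning Submodular Functions under the Shapley and Smoothed Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of learning bounded submodular functions under the Shapley distribution, up to logarithmic factors in the exponent. For every fixed $q\ge1$, reaching $\ell_q$ error $\varepsilon$ takes time $\exp(\tilde\Theta(\varepsilon^{-q/(q+1)}))$, apart from a polynomial in the dimension. The exponents $1/2$ for $\ell_1$ and $2/3$ for $\ell_2$ lie below the known lower bounds for the uniform distribution.

More generally, we consider product distributions whose log-odds receive one shared random shift of size $\sigma$. We find the tradeoff between $\sigma$, the accuracy, and the fraction of inputs on which the hypothesis may fail. The upper bounds use random examples and allow non-monotone functions. The lower bounds hold for monotone functions and allow value queries.

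## 1 Introduction

A function $f:2^{[n]}\to[0,1]$ is submodular when the gain from adding an element never grows as the rest of the set grows. Such functions model valuations, coverage, and the usefulness of features or training points. Balcan and Harvey [BH11] began the study of learning them from examples and showed that the problem is intractable under arbitrary distributions.

Later work has concentrated on the uniform distribution. There, learning to $\ell_2$ error $\varepsilon$ has complexity $\exp(\tilde\Theta(\varepsilon^{-4/5}))$ [FV15], and learning to $\ell_1$ error $\varepsilon$ needs $\exp(\Omega(\varepsilon^{-2/3}))$ queries [FKV13].

A uniform set almost always has about $n/2$ elements, whereas feature attribution [LL17] and data valuation [GZ19] involve sets of all sizes. The natural measure there is the *Shapley distribution*: choose a size uniformly, and then a uniform set of that size. The Shapley value of an element is its expected marginal gain under this measure.

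To our knowledge, the complexity of learning under the Shapley distribution has remained open. It is a mixture of product distributions, but a worst-case bound for its components cannot beat the lower bounds above. We show that the mixture is strictly easier, and we determine how much variation in the set size is needed for the gain.

### 1.1 Our contributions

A $\sigma$-smoothed product distribution is obtained by adding one random number, spread over a range of about $\sigma\in[0,1]$, to the log-odds of all elements (Definition 2.2). The Shapley distribution is $1$-smoothed, and $\sigma=0$ allows every product distribution.

An algorithm *$(\alpha,\delta)$-learns* $f$ if, with probability $2/3$, it outputs $h$ with $\Pr_x[|h(x)-f(x)|>\alpha]\le\delta$. Put
$$D(\alpha,\delta,\sigma)=\min\left\{\frac1\alpha,\ \frac1{\sqrt{\alpha\delta(\sigma+\sqrt\alpha)}}\right\}.$$

**Theorem 1.1 (Informal).** Under every $\sigma$-smoothed product distribution, submodular functions can be $(\alpha,\delta)$-learned from random examples in time $n^{\tilde O(D)}$. Under the smoothed uniform distribution and the Shapley distribution, the time is $\mathrm{poly}(n)\exp(\tilde O(D))$.

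**Theorem 1.2 (Informal).** Under the smoothed uniform distribution and the Shapley distribution, $(\alpha,\delta)$-learning monotone submodular functions requires $\exp(\tilde\Omega(D))$ value queries.

Both theorems also hold for $\ell_q$ error $\varepsilon$, with $D$ replaced by
$$D_q(\varepsilon,\sigma)=\begin{cases}(\sigma\varepsilon^q)^{-1/(q+1)}&\text{if }\sigma\ge\varepsilon^{q/(2q+1)},\\ \varepsilon^{-2q/(2q+1)}&\text{otherwise, if }q\ge3/2,\\ \varepsilon^{-q/2}\max\{\sigma,\sqrt\varepsilon\}^{q-3/2}&\text{otherwise, if }q<3/2.\end{cases}$$
Thus a shift that is polynomially small in $\varepsilon$ already lowers the exponent. The $n^{\tilde O(D_q)}$ algorithm is also agnostic, and for $q=1$ we match it with a statistical query lower bound. Table 1 lists the two ends of the range.

| Distribution | $\ell_1$ | $\ell_2$ | $\ell_q$ |
|---|---|---|---|
| Uniform [FKV13, FV15] | between $2/3$ and $4/5$ | $4/5$ | – |
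| Uniform ($\sigma=0$ above) | $3/4$ | $4/5$ | $\max\{\frac34,\frac{2q}{2q+1}\}$ |
| Shapley ($\sigma=1$ above) | $1/2$ | $2/3$ | $\frac q{q+1}$ |

*Table 1: The exponent $c$ in the learning complexity $\exp(\tilde\Theta(\varepsilon^{-c}))$.*

### 1.2 Related work

**Learning submodular functions.** Gupta et al. [GHRU11] and Cheraghchi et al. [CKKL12] gave $n^{O(1/\varepsilon^2)}$-time algorithms for product distributions. Feldman, Kothari and Vondrák [FKV13] made the dependence on $n$ a fixed polynomial for the uniform distribution. Feldman and Vondrák proved nearly tight bounds on junta size [FV13] and on $\ell_2$ degree [FV15]. By Markov's inequality, the latter gives $(\alpha,\delta)$-learning under the uniform distribution with exponent $\tilde O(\alpha^{-4/5}\delta^{-2/5})$. Our $D(\alpha,\delta,0)$ is smaller except when $\delta\approx\sqrt\alpha$.

**Beyond product distributions.** Kalai, Samorodnitsky and Teng [KST09] study learning when each bias is perturbed independently, once for the whole sample. Our shift is common to all coordinates and is redrawn for each example. Sharing it matters: fresh independent symmetric shifts would leave the uniform distribution unchanged. Learning under permutation-invariant distributions was studied by Wimmer [Wim10], and by Feldman and Kothari [FK15] for disjunctions. Like the latter, we fit a separate polynomial for each set size.

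### 1.3 Techniques

We approximate $f$ by applying noise and then truncating the Fourier expansion, as in [FKV17]. We use a second-order combination of noise operators, so the error is controlled by the second differences of $f$. These all have the same sign. Along the monotone path traced by the shift, their total size therefore telescopes to a change in the first differences.

To control the first differences, we use the bound of Chaturvedi, Nguyễn and Zakynthinou [CNZ21] on the total movement of a submodular function along a chain. We combine it with a moment version of the boosting lemma of Goemans and Vondrák [GV06].

For large $\sigma$, the lower bound extends the middle-layer embedding of [FKV13] to several layers. For small $\sigma$, we hide bits in many overlapping random blocks. Random overlapping sets also underlie the construction of [BH11]. Our main task is to keep every marginal gain bounded, even at inputs where many blocks interact, without erasing the hidden bits.

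## 2 Preliminaries

We identify sets with vectors in $\{0,1\}^n$, where $n\ge2$, and write $u_\pm=\max\{\pm u,0\}$. The number $q\ge1$ is fixed, and constants may depend on it. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log\frac1{\alpha\delta}$ or $\log\frac1\varepsilon$.

### 2.1 Submodular functions

Let $\partial_if(x)=f(x\cup\{i\})-f(x\setminus\{i\})$ and $\partial_{ij}=\partial_i\partial_j$. A function is submodular if $\partial_{ij}f\le0$ for all $i\ne j$, and supermodular if its negative is submodular. Let $\mathcal F$ be the class of submodular functions with values in $[0,1]$.

**Lemma 2.1** ([CNZ21, Section 4.3]). Let $f\in\mathcal F$, and add the elements of $[n]$ one at a time in any order. The increases of $f$ total at most $1$, and so do the decreases.

*Proof.* Let $A$ contain the elements that cause an increase. By submodularity the increases total at most $f(A)-f(\emptyset)$. The decreases then total at most $f(A)-f([n])$. ∎

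A bound of this kind also appears in online submodular minimization [HK12].

### 2.2 Distributions

Let $\mu_p$ be the product distribution with means $p_i$, and put $v_i=p_i(1-p_i)$.

**Definition 2.2.** Fix $b\in\mathbb R^n$ and let $p_i(\tau)=1/(1+e^{-b_i-\tau})$. Draw a real $\tau$ and then $x\sim\mu_{p(\tau)}$. The law $\nu$ of $x$ is a *$\sigma$-smoothed product distribution* if $\tau$ has a density $\rho$ whose total variation, as a function on $\mathbb R$, is at most $1/\sigma$. For $\sigma=0$, any law of $\tau$ is allowed.

With $b=0$ and $\tau$ uniform on $[-\sigma,\sigma]$ we get the *smoothed uniform distribution* $\nu_\sigma$. With $b=0$ and $\tau$ standard logistic, the common bias is uniform on $[0,1]$. This gives the Shapley distribution $\nu_{\rm Sh}$, for which we always take $\sigma=1$.

Under $\mu_p$, the functions $\chi_S=\prod_{i\in S}(x_i-p_i)/\sqrt{v_i}$ form an orthonormal basis. Define
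$$L_if=(x_i-p_i)\partial_if,\qquad L_J=\sum_{i\in J}L_i,\qquad P_t^J=e^{-tL_J},$$
and omit $J$ when $J=[n]$. These operators commute, and $L_J\chi_S=|S\cap J|\chi_S$. The operator $P_t^J$ resamples each coordinate in $J$ with probability $1-e^{-t}$, so it contracts every norm $\|\cdot\|_r$ of $\mu_p$. We will use
$$1-P_t^J=\int_0^tP_s^JL_J\,ds,\qquad \|L_if\|_1=2v_i\|\partial_if\|_1,\qquad \|L_iL_jf\|_1=4v_iv_j\|\partial_{ij}f\|_1\quad(i\ne j).\tag{1}$$

### 2.3 Learning

The $\ell_q$ error of $h$ on labeled examples $(x,y)$, with $y\in[0,1]$, is $(\mathbb E|h(x)-y|^q)^{1/q}$. An *agnostic* learner must come within $\varepsilon$ of the smallest error in $\mathcal F$, whatever the labels are. Otherwise $y=f(x)$ for some $f\in\mathcal F$.

The next lemma is the standard regression guarantee. One minimizes the empirical loss, clips the result to $[0,1]$, and picks the best of several runs on fresh data. The clipped functions have pseudo-dimension at most $N$.

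**Lemma 2.3** (see [Hau92, KKMS08]). Let $\Psi$ be an efficiently computable, even, convex, $O(1)$-Lipschitz loss with $\Psi(0)=0$. Let $V$ be the span of $N$ given features. In time $\mathrm{poly}(n,N,1/\zeta)$ one can find a $[0,1]$-valued $h$ such that, with probability $9/10$,
$$\mathbb E\Psi(h-y)\le\inf_{g\in V}\mathbb E\Psi(g-y)+\zeta.$$

The following calculation relates our two notions of error.

**Lemma 2.4.** $\sup_{\varepsilon\le\alpha\le1}D(\alpha,(\varepsilon/\alpha)^q,\sigma)=\Theta(D_q(\varepsilon,\sigma))$.

*Proof.* Up to a constant, the second term of $D$ is $\varepsilon^{-q/2}\alpha^{(q-1)/2}\max\{\sigma,\sqrt\alpha\}^{-1/2}$. This is at most $1/\alpha$ exactly when
$$\alpha\le\alpha_0:=\max\{(\sigma\varepsilon^q)^{1/(q+1)},\varepsilon^{2q/(2q+1)}\}.$$
It is nondecreasing up to $\alpha_0$ if $q\ge3/2$ or if $\alpha_0\le\sigma^2$. The latter condition is equivalent to $\sigma\ge\varepsilon^{q/(2q+1)}$. In these cases the supremum is $\Theta(1/\alpha_0)$. In the remaining case the term peaks at $\alpha=\max\{\sigma^2,\varepsilon\}$. ∎

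## 3 Learning from Random Examples

Algorithm 1 fits one polynomial for each set size.

> **Algorithm 1: Layered Regression**
>
> **Input:** degree $d$, loss $\Psi$, accuracy $\zeta$, and a set of variables $W\subseteq[n]$.
>
> 1. Let $\mathcal S$ contain all sets of size at most one and all subsets of $W$ of size at most $d$.
> 2. Let $V$ be spanned by the features $\mathbf 1[|x|=k]\prod_{i\in S}x_i$, for $0\le k\le n$ and $S\in\mathcal S$.
> 3. Return the hypothesis of Lemma 2.3.

**Theorem 3.1.** Let $\nu$ be a $\sigma$-smoothed product distribution.

(a) Knowing only $\sigma$, one can $(\alpha,\delta)$-learn $\mathcal F$ from random examples in time $n^{\tilde O(D)}$. One can also learn $\mathcal F$ agnostically in $\ell_q$ in time $n^{\tilde O(D_q)}$.

(b) If $\nu$ is known to be $\nu_\sigma$ or $\nu_{\rm Sh}$, one can $(\alpha,\delta)$-learn $\mathcal F$ in time $\mathrm{poly}(n)e^{\tilde O(D)}$, and learn it to $\ell_q$ error $\varepsilon$ in time $\mathrm{poly}(n)e^{\tilde O(D_q)}$.

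The proof combines an approximation bound (Theorem 3.6) with a choice of $W$ (Lemma 3.7). Throughout this section, $f\in\mathcal F$.

### 3.1 Marginal Gains

**Lemma 3.2.** For every product distribution and every integer $r\ge1$,
$$\sum_iv_i\|\partial_if\|_r\le2r\qquad\text{and}\qquad\|Lf\|_r\le4r.$$

*Proof.* Apply Lemma 2.1 to an order that lists the elements of $x$ first. The increment caused by $i$ is at least $\partial_if(x)$ if $i\in x$, and at most $\partial_if(x)$ otherwise. Hence
$$\sum_{i\in x}(\partial_if(x))_+\le1,\qquad\sum_{i\notin x}(\partial_if(x))_-\le1.\tag{2}$$

Draw $y^1,\dots,y^r$ independently from $\mu_{p/r}$. We can couple them with $x\sim\mu_p$ so that $x$ contains their union. Then $(\partial_if(x))_+^r\le\prod_k(\partial_if(y^k))_+$, and so
$$\|(\partial_if)_+\|_r\le\mathbb E(\partial_if(y^1))_+.$$
Since $\partial_if$ does not depend on coordinate $i$, (2) gives
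$$\sum_ip_i\|(\partial_if)_+\|_r\le r\,\mathbb E\sum_{i\in y^1}(\partial_if(y^1))_+\le r.\tag{3}$$
Applying this to the submodular function $f([n]\setminus x)$ gives
$$\sum_i(1-p_i)\|(\partial_if)_-\|_r\le r.\tag{4}$$
The first claim follows. For the second, $|x_i-p_i|$ is at most both $x_i+p_i$ and $(1-x_i)+(1-p_i)$. By (2),
$$|Lf|\le2+\sum_ip_i(\partial_if)_++\sum_i(1-p_i)(\partial_if)_-,$$
and the right side has norm at most $2+2r$. ∎

### 3.2 Error Analysis

We approximate $f$ by $(2P_t-P_{2t})f$. The error is
$$\Delta=(1-P_t)^2f\in[-2,2].$$
It depends on both $\tau$ and $x$. Only the first of the next three bounds uses the shift.

**Lemma 3.3.** If $\sigma>0$, then $\mathbb E_{\tau,x}|\Delta|\le20t^2/\sigma$.

*Proof.* With expectations under $\mu_{p(\tau)}$, define
$$A(\tau)=\sum_iv_i\,\mathbb E\,\partial_if,\qquad K(\tau)=\sum_{i\ne j}v_iv_j\,\mathbb E|\partial_{ij}f|.$$
Lemma 3.2 gives $|A|\le2$. Together with (1) and $L_i^2=L_i$, it also gives
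$$\|\Delta\|_1\le t^2\|L^2f\|_1\le t^2(4+4K(\tau)).$$

We have $p_i'=v_i$ and $v_i'=(1-2p_i)v_i$. Expectations are multilinear in $p$, and $\partial_{ij}f\le0$. Therefore
$$A'(\tau)=\sum_i(1-2p_i)v_i\,\mathbb E\,\partial_if-K(\tau)\le2-K(\tau).$$
Integration by parts bounds $|\int\rho A'|$ by $\sup|A|$ times the total variation of $\rho$. Hence $\mathbb E_\tau K\le2+2/\sigma$, and the lemma follows. ∎

**Lemma 3.4.** Under every product distribution, $\Pr[|\Delta|>\lambda]\le e^{1-\lambda/(22t)}$.

*Proof.* By (1) and Lemma 3.2, $\|\Delta\|_r\le2t\|Lf\|_r\le8rt$. Apply Markov's inequality with $r=\lfloor\lambda/(8et)\rfloor$. If this is zero, the claim is trivial. ∎

**Lemma 3.5.** Under every product distribution, $\Pr[|\Delta|>\lambda]=O(t^2\lambda^{-3/2})$.

*Proof.* Assume $\lambda\le2$. Put $a_i=\|\partial_if\|_4$, so that $\sum_iv_ia_i\le8$. For a nonincreasing function $u$ and $s>0$, Cauchy–Schwarz gives, as in [FV15, Lemma 4.1],
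$$\sum_{j:a_j\ge s}v_j\,\mathbb E|\partial_ju|=-\mathbb E\Big[u\sum_{j:a_j\ge s}(x_j-p_j)\Big]\le\|u\|_2\sqrt{8/s}.\tag{5}$$

Let $J=\{j:a_j\ge\lambda\}$ and let $\bar J$ be its complement. Since $1-P_t=(1-P_t^J)+P_t^J(1-P_t^{\bar J})$, we can write $\Delta=\Delta_1+\Delta_2$ with
$$\Delta_1=(1-P_t^J)\big[(1-P_t)+P_t^J(1-P_t^{\bar J})\big]f,\qquad\Delta_2=P_{2t}^J(1-P_t^{\bar J})^2f.$$

By (1), and by (5) with $u=\partial_if$,
$$\|\Delta_1\|_1\le2t^2\sum_i\sum_{j\in J}\|L_iL_jf\|_1\le2t^2\Big(4+4\sqrt{8/\lambda}\sum_iv_ia_i\Big)=O(t^2/\sqrt\lambda).$$

For $\Delta_2$, Parseval's identity and $(1-e^{-s})^4\le s^2$ give
$$\|\Delta_2\|_2^2\le t^2\|L_{\bar J}f\|_2^2=t^2\Big(\sum_{i\in\bar J}v_i\|\partial_if\|_2^2+\sum_{i\ne j\in\bar J}v_iv_j\|\partial_{ij}f\|_2^2\Big).$$
The first sum is at most $8\lambda$. For the second, let $u_i=\partial_if\cdot|\partial_if|$. This function is nonincreasing, $\|u_i\|_2=a_i^2$, and $(\partial_{ij}f)^2\le2|\partial_ju_i|$. Charge each pair to the index with the smaller $a_i$, and use (5) with $s=a_i$. Indices with $a_i=0$ contribute nothing. The second sum is at most
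$$4\sqrt8\sum_{i\in\bar J}v_ia_i^{3/2}=O(\sqrt\lambda).$$
Finally, $\Pr[|\Delta|>\lambda]\le2\|\Delta_1\|_1/\lambda+4\|\Delta_2\|_2^2/\lambda^2$. ∎

**Theorem 3.6.** For a sufficiently large constant $C$, if $1/t\ge CD(\alpha,\delta,\sigma)\log(2/\delta)$, then
$$\mathbb E_{\tau,x}(|\Delta|-\alpha/2)_+\le\alpha\delta/8.$$
Moreover, $\mathbb E_{\tau,x}|\Delta|^q\le(\varepsilon/2)^q$ for a choice of $t$, independent of $f$, with $1/t=\tilde O(D_q)$.

*Proof.* Integrate the tails in Lemmas 3.4 and 3.5, and combine them with Lemma 3.3. This gives
$$\mathbb E(|\Delta|-\alpha/2)_+=O\Big(\min\Big\{te^{-\alpha/(44t)},\ \frac{t^2}{\sigma+\sqrt\alpha}\Big\}\Big).$$
The two terms correspond to the two terms of $D$, which proves the first claim. In particular, $\Pr[|\Delta|>\alpha]\le\delta$.

Now apply this for every $\alpha\in[\varepsilon,1]$, with $\delta=(\varepsilon/\alpha)^q/\log(e/\varepsilon)$. By Lemma 2.4, a single $t$ with $1/t=\tilde O(D_q)$ works for all of them. Integrating $q\alpha^{q-1}\Pr[|\Delta|>\alpha]$ over $[0,2]$ gives $\mathbb E|\Delta|^q=O(\varepsilon^q)$. It remains to rescale $\varepsilon$ by a constant. ∎

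### 3.3 Variable Selection

Following [FKV13, FV13], we select variables by their degree-two Fourier coefficients. Given $W$, let $R_\tau$ be the part of the expansion of $f$ under $\mu_{p(\tau)}$ on sets $S\not\subseteq W$ with $|S|\ge2$.

**Lemma 3.7.** Let $\nu\in\{\nu_\sigma,\nu_{\rm Sh}\}$ and $0<\gamma\le1/4$. In time $\mathrm{poly}(n,1/\gamma)$ one can find from random examples a set $W$ such that, with probability $9/10$, we have $|W|=\mathrm{poly}(1/\gamma)$ and $\mathbb E_{\tau,x}R_\tau^2\le5\gamma$.

*Proof.* All coordinates have the same bias $p$ and variance $v$. The learner can draw $p$ from its conditional law given an example $x$. It can therefore estimate
$$c_{ij}=-\mathbb E[f(x)(x_i-p)(x_j-p)]=\mathbb E[v^2|\partial_{ij}f|]$$
for all $i\ne j$ to within $\xi/4$, where $\xi=\gamma^7/32$. Let $W$ be the union of the pairs whose estimate is at least $\xi/2$. Jensen's inequality and Parseval's identity give $\sum_{i<j}c_{ij}^2\le1$. So $|W|\le32/\xi^2$, and $c_{ij}\le\xi$ whenever $i\notin W$.

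Let $a_i^*$ be the $2$-norm of $(\partial_if)_+$ at bias $\gamma$ plus the $2$-norm of $(\partial_if)_-$ at bias $1-\gamma$. By (3) and (4), $\sum_ia_i^*\le4/\gamma$. By submodularity, $\|\partial_if\|_2\le a_i^*$ at every bias in $[\gamma,1-\gamma]$. Put $J=\{i:a_i^*>\gamma^2\}$, so that $|J|\le4/\gamma^3$.

There are three contributions to $\mathbb ER_\tau^2$.

- Biases outside $[\gamma,1-\gamma]$ have probability at most $2\gamma$, and contribute at most that much.
- At the other biases, sets $S\not\subseteq J$ contribute at most $\frac14\sum_{i\notin J}(a_i^*)^2\le\gamma$.
- Every remaining set contains a pair $i,j\in J$ with $i\notin W$. Since $|\partial_{ij}f|\le2$, these sets contribute at most $2\xi|J|^2\le\gamma$. ∎

### 3.4 Proof of Theorem 3.1

Take $t$ from Theorem 3.6. Let $\zeta$ be a small constant times $\alpha\delta$ or $\varepsilon^q$, according to the goal, and set $d=\lceil t^{-1}\log(2/\zeta)\rceil$.

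Let $g_\tau$ be the degree-$d$ truncation of $(2P_t-P_{2t})f$. This operator multiplies $\chi_S$ by a number in $[0,2e^{-t|S|}]$. Thus $f-g_\tau-\Delta$ has $2$-norm at most $\zeta$.

In part (a) take $W=[n]$. In part (b) take $W$ from Lemma 3.7 with $\gamma=\zeta^2/5$. In both cases,
$$f=\mathbb E[f\mid\tau,x_W]+l_\tau+R_\tau,$$
where $l_\tau$ has degree at most one and $\mathbb ER_\tau^2\le\zeta^2$. Define
$$g(x)=\mathbb E\big[\,\mathbb E[g_\tau\mid\tau,x_W]+l_\tau\ \big|\ x\big],\qquad\bar\Delta(x)=\mathbb E\big[\,\mathbb E[\Delta\mid\tau,x_W]\ \big|\ x\big].$$

We have $\mu_{p(\tau)}(x)=e^{b\cdot x}e^{\tau|x|}/Z(\tau)$ for a normalizer $Z(\tau)$. So the law of $\tau$ given $x$ depends only on $|x|$, and hence $g\in V$. Also $\mathbb E|f-g-\bar\Delta|\le2\zeta$. By Jensen's inequality, $\bar\Delta$ satisfies the bounds of Theorem 3.6.

For $(\alpha,\delta)$-learning, use $\Psi(u)=(|u|-\alpha/2)_+$. Lemma 2.3 gives $\mathbb E\Psi(h-f)\le\alpha\delta/8+3\zeta\le\alpha\delta/2$. Hence $\Pr[|h-f|>\alpha]\le\delta$.

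For $\ell_q$ error, let $\Psi(u)=|u|^q$ on $[-1,1]$, continued along its tangents. Then $\Psi$ is $q$-Lipschitz and $\Psi(u)\le|u|^q$ everywhere. If $f$ has error $\mathrm{opt}$, Minkowski's inequality gives
$$\mathbb E|h-y|^q\le\mathbb E\Psi(g-y)+\zeta\le(\mathrm{opt}+\varepsilon/2)^q+(2q+1)\zeta\le(\mathrm{opt}+\varepsilon)^q.$$

There are at most $(n+1)(n+(|W|+1)^d)$ features, which gives the running times. ∎

## 4 Lower Bounds

**Theorem 4.1.** There is a constant $c_0>0$ with the following property. Let $\alpha,\delta\le c_0$, let $n\ge1/\alpha$, and let $\nu\in\{\nu_\sigma,\nu_{\rm Sh}\}$. Then $(\alpha,\delta)$-learning the monotone functions in $\mathcal F$ requires $\exp(\Omega(D/\log^2(1/\alpha)))$ value queries. For small $\varepsilon$ and $n\ge1/\varepsilon$, learning them to $\ell_q$ error $\varepsilon$ requires $\exp(\tilde\Omega(D_q))$ value queries.

Random examples can be simulated by queries. The logistic density exceeds $1/6$ on $[-1,1]$, so $\nu_{\rm Sh}\ge\nu_1/3$ pointwise. It therefore suffices to treat $\nu_\sigma$. We give two constructions and choose between them in Section 4.3.

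### 4.1 Hidden Bits

**Definition 4.2.** A family $(f_z)$ of monotone functions in $\mathcal F$, indexed by bit strings $z$, is *$(a,\Pi,d)$-hard* if there is a set $X$ with $\nu_\sigma(X)\ge\Pi$ and a map $\iota$ from $X$ to bit positions such that:

1. $f_z(x)=f_0(x)-az_{\iota(x)}$ for every $x\in X$.
2. For every $y$, the value $f_z(y)$ depends only on a fixed set $Z_y$ of positions, with $\nu_\sigma(\iota^{-1}(Z_y))\le2^{-d/4}$.

Adding irrelevant variables preserves hardness.

**Lemma 4.3.** If $\alpha<a/2$ and $\delta\le\Pi/10$, then $(\alpha,\delta)$-learning an $(a,\Pi,d)$-hard family requires more than $2^{d/4}\Pi/100$ queries.

*Proof.* Draw $z$ uniformly, and answer a query $y$ by revealing all bits in $Z_y$. After $2^{d/4}\Pi/100$ queries, the revealed bits account for at most $1\%$ of the mass of $X$. At every other point of $X$, the hypothesis is off by at least $a/2$ with conditional probability at least $1/2$. The fraction of $X$ on which it fails thus has mean at least $0.495$. This fraction exceeds $1/10$ with probability greater than $1/3$. ∎

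Both constructions use one building block. Given integers $\ell\ge2$ and $j\ge1$, define $\phi$ on the integers by
$$\phi(s)=\ell(1+1/\ell)^s\quad(s\le0),\qquad\phi(s+1)-\phi(s)=\min\{3,\,1+2(s+1)/j\}\quad(s\ge0).$$
Fix a block $T\subseteq[n]$ and an integer $\theta$. The *level* of $x$ is $s=|x\cap T|-\theta$, and $T$ is *active* at $x$ if $0\le s<j$. Put
$$H_T(x)=\phi(s)+\frac{z_{T,x\cap T}}j\,\mathbf 1[0\le s<j],\qquad\omega_T(x)=\min\{1,(1+1/\ell)^s\}.$$

**Claim 4.4.** For every $z$, the function $H_T$ is supermodular, $\omega_T\le H_T/\ell$, and
$$0\le\partial_iH_T(x)\le3\omega_T(x)\mathbf 1[i\in T].$$

*Proof.* An increment from level $s$ to level $s+1$ takes the following values.

- For $s\le-2$, it equals $(1+1/\ell)^s$.
- For $s=-1$, it lies in $[\ell/(\ell+1),\,1+1/j]$.
- For $0\le s<j$, it lies in $[1+(2s+1)/j,\ \min\{3,1+(2s+3)/j\}]$.
- For $s\ge j$, it equals $3$.

Each range ends no later than the next begins, so $H_T$ is supermodular. The bounds follow from the same list and the definition of $\phi$. ∎

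**Lemma 4.5.** Let $d$ be large and even, let $w=\sigma d+\sqrt d$, and let $1\le j\le w/100$. There is a $(1/(3dj),\Omega(j/w),d)$-hard family on $d$ variables.

*Proof.* Take $T=[d]$, $\theta=d/2$ and $\ell=2$, and set
$$f_z(x)=\frac{3|x|-H_T(x)+H_T(\emptyset)}{3d}.$$
By Claim 4.4 this is a monotone function in $\mathcal F$. Let $X$ consist of the $j$ active layers. Each point has its own bit, and has mass at most $0.74^d\le2^{-d/4}$.

It remains to show that each active layer has mass $\Omega(1/w)$. If $\sigma\le1/\sqrt d$, the mean $dp(\tau)$ is always within $O(\sqrt d)$ of the layer. Otherwise this holds with probability $\Omega(1/(\sigma\sqrt d))$ over $\tau$. Whenever it holds, the layer has binomial probability $\Omega(1/\sqrt d)$. ∎

### 4.2 Overlapping Blocks

**Lemma 4.6.** Let $w,\ell,j$ be positive integers with $w$ large, $\sigma w\le1$, $\ell\le w/\log w$, and $jm\le\ell$, where $m=\lceil w\log w/\ell\rceil$. There is a family on $w^2$ variables that is
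$$\big(\Omega(1/(jw^2\log w)),\ \Omega(jm/\ell),\ \ell w\big)\text{-hard}.$$

For the proof, set
$$n=w^2,\quad d=\ell w,\quad\beta=\ell/w,\quad\theta=\lceil d/2+w/8\rceil,\quad B=m\ell,\quad\kappa=B/w=m\beta.$$
Then $\log w\le\kappa\le2\log w$ and $\ell^2\ge w\log w$. Asymptotic notation refers to $w\to\infty$. The *band* is the set of $x$ with $\big||x|-n/2\big|\le w$. By Chebyshev's inequality it has uniform measure at least $3/4$. Given a list of blocks, each with its own bits, write $H=\sum_TH_T$.

**Claim 4.7.** There are $M=e^{o(\ell)}$ blocks, each of size at least $d/2$, and a subset $X$ of the band with uniform measure $\Omega(jm/\ell)$, such that the following hold for every $z$.

(i) If $H(y)\le B$, then $\sum_{i\in A}\partial_iH(y)\le12\kappa|A|+B/20$ for every $A\subseteq[n]$.

(ii) At each $x\in X$, exactly one block is active and $H(x)\le B/4$.

(iii) If $x\in X$, $y\supseteq x$ and $H(y)\le B$, then $H(y)-H(x)\le36\kappa|y\setminus x|$.

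*Proof.* Choose the blocks independently, including each element with probability $\beta$.

*The law of a level.* Fix $x$ in the band, let $N=|x|$, and let $\pi_x(s)=\Pr[\mathrm{Bin}(N,\beta)=\theta+s]$. Since $N\beta=d/2+O(\ell)$ and $\ell=o(w)$, for $0\le s\le\ell$ we have
$$1-\frac{\pi_x(s+1)}{\pi_x(s)}=\frac{\theta+s+1-\beta-N\beta}{(\theta+s+1)(1-\beta)}=\frac{1+o(1)}{4\ell}.$$
So a block is active with probability between $j\pi_x(0)/2$ and $j\pi_x(0)$.

Put $\eta=\pi_x(1)/\pi_x(0)$. Log-concavity gives $\pi_x(s)\le\pi_x(0)\eta^s$ for all integers $s$. Let $\bar H_T$ be $H_T$ with every bit equal to one. Then, for a constant $C_1\ge1$,
$$\mathbb E\bar H_T(x)\le\pi_x(0)\Big(\sum_{s<0}\ell\big((1+1/\ell)\eta\big)^s+\sum_{s\ge0}(\ell+3s+1)\eta^s\Big)\le C_1\ell^2\pi_x(0).$$
The most likely level lies in $[-w,0]$ and has probability at least $1/(n+1)$. Hence $\log(1/\pi_x(0))=O(w/\ell+\log w)=o(\ell)$.

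Increasing $N$ by one multiplies $\pi_x(0)$ by
$$1+\frac{\theta-(N+1)\beta}{N+1-\theta}=1+O(1/w).$$
So throughout the band, $\pi_x(0)$ is within a constant factor of its maximum $\pi^*$ there. Set
$$M=\lfloor m/(100C_1\ell\pi^*)\rfloor.$$
Since $\ell\pi^*=O(\ell/\sqrt d)=o(1)$, we have $M\to\infty$. Also $M=e^{o(\ell)}$ and $\mathbb E\sum_T\bar H_T(x)\le B/100$. By a Chernoff bound, all blocks have size at least $d/2$, except with probability $e^{-\Omega(w)}$.

*Property (i).* Fix at most $m$ of the blocks, and let $N_i$ count those that contain $i$. The $N_i$ are independent, and
$$\mathbb Ee^{(N_i-4\kappa)_+}\le1+e^{-4\kappa+(e-1)\kappa}\le1+1/n.$$
Thus $\sum_i(N_i-4\kappa)_+\le B/60$, except with probability $e^{1-B/60}$. There are at most $(M+1)^m=e^{o(B)}$ choices of blocks. So the inequality holds for all of them, except with probability $e^{-\Omega(w)}$.

These choices are the vertices of the polytope $\{\omega\in[0,1]^M:\sum_T\omega_T\le m\}$. By convexity, every point of the polytope satisfies
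$$\sum_i\Big(\sum_{T\ni i}\omega_T-4\kappa\Big)_+\le B/60.$$
If $H(y)\le B$, the vector $(\omega_T(y))_T$ lies in the polytope. Claim 4.4 now gives (i).

*Property (ii).* Fix $x$ in the band and condition on a given block being active. That block contributes at most $5\ell\le B/8$. The other blocks are all inactive with probability at least $0.99$. Their values $\bar H_T(x)$ total at most $B/8$ with probability at least $0.92$. Summing over the choice of the active block, (ii) holds at $x$ with probability $\Omega(Mj\pi^*)=\Omega(jm/\ell)$.

*Property (iii).* Fix $x$ in the band and a set $A$ of $k\ge1$ elements outside $x$. For a block $T$, let $Z=|A\cap T|$, which is independent of $x\cap T$. Let $Y_T=\omega_T(x\cup A)(Z-2\beta k)_+$. Since $\omega_T(x\cup A)\le\min\{1,\omega_T(x)e^{Z/10}\}$, convexity and $e^u-1\le ue^u$ give
$$e^{Y_T/2}-1\le\omega_T(x)\,\frac Z2\,e^{0.6Z-\beta k}.$$
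For $Z\sim\mathrm{Bin}(k,\beta)$ we have $\mathbb E[Ze^{0.6Z}]\le2\beta ke^{\beta k}$. Also $\sum_T\mathbb E\omega_T(x)\le m$. Hence $\mathbb E\exp(\sum_TY_T/2)\le e^{\kappa k}$, and
$$\Pr\Big[\sum_TY_T>10\kappa k\Big]\le e^{-4\kappa k}\le n^{-2k}.$$
With probability at least $1-2/n$, no set $A$ violates this bound. In that case, if $y=x\cup A$ and $H(y)\le B$, supermodularity gives
$$H(y)-H(x)\le\sum_{i\in A}\partial_iH(y)\le3\sum_T\omega_T(y)|A\cap T|\le3(2\beta km+10\kappa k)=36\kappa k.$$

Let $X$ be the set of points in the band where (ii) and (iii) hold for all $z$. The failure probabilities $2/n$ and $e^{-\Omega(w)}$ are negligible compared with $jm/\ell\ge1/w$. Averaging over the blocks proves the claim. ∎

The function $H$ can have very large marginal gains away from $X$. The next claim removes them, at the cost of a small violation of supermodularity. Let $r=\lfloor w/48\rfloor$, and define
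$$G(x)=\max\{H(y)-36\kappa|y\setminus x|:\ y\supseteq x,\ |y\setminus x|\le r\},\qquad U=\psi\circ G,$$
where $\psi(0)=0$ and $\psi'(u)=\min\{1,(2-4u/B)_+\}$.

**Claim 4.8.** We have $U=H$ on $X$. Everywhere on the cube,
$$0\le U\le B/2,\qquad0\le\partial_iU\le36B/w,\qquad\partial_{ik}U\ge-O(B/w^2).$$

*Proof.* Suppose that $H(x)\le0.6B$, $y\supseteq x$ and $|y\setminus x|\le r$. We show by induction on $|y\setminus x|$ that
$$H(y)\le H(x)+12\kappa|y\setminus x|+B/20\le0.9B.\tag{6}$$
Apply the induction hypothesis and (i) to $y$ with one element of $y\setminus x$ removed. This gives $H(y)\le0.9B+12\kappa+B/20\le B$. Supermodularity and (i) at $y$ then give (6).

By (6), every maximizer in the definition of $G(x)$ has $24\kappa|y\setminus x|\le B/20$, that is, $|y\setminus x|\le w/480$. For $x\in X$, (6), (ii) and (iii) give $G(x)=H(x)\le B/4$. Thus $U=H$ on $X$.

Now fix $x$ and distinct $i,k\notin x$. If $H(x)>B/2$, then $G\ge H>B/2$ on all supersets of $x$, so $U$ is constant on them.

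Otherwise, (i) shows that $H(x\cup\{i\})$ and $H(x\cup\{k\})$ are at most $0.6B$. Let $y_1$ and $y_2$ be maximizers for these two points. Each adds at most $w/480$ elements. Hence $y_1\cap y_2$ is feasible for $x$, and $y_1\cup y_2$ is feasible for $x\cup\{i,k\}$. The total penalty is unchanged and $H$ is supermodular, so $\partial_{ik}G(x)\ge0$.

The set $y_1$ is also feasible for $x$, so $\partial_iG(x)\le36\kappa$. Adding $i$ to a maximizer for $x$ shows that $\partial_iG(x)\ge0$. Finally, $0\le\psi'\le1$ and $\psi'$ is $(4/B)$-Lipschitz. Therefore $0\le\partial_iU\le36\kappa$ and $\partial_{ik}U\ge-(4/B)(36\kappa)^2$. Substituting $\kappa=B/w$ finishes the proof. ∎

*Proof of Lemma 4.6.* Put $u(x)=(|x|-n/2)/w$. Fix a smooth $\xi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Gamma(-w/2)=0$ and $\Gamma'(u)=\min\{7,\max\{1,4-u\}\}$. For a large constant $C$, define
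$$f_z(x)=\frac{CB\,\Gamma(u(x))-\xi(u(x))U(x)}{7CBw}.$$

Take distinct $i,k\notin x$, and let $\xi_0,\xi_1,\xi_2$ be the values of $\xi\circ u$ at sizes $|x|,|x|+1,|x|+2$. By Claim 4.8, at the point $x$,
$$\partial_{ik}(\xi U)=\xi_2\,\partial_{ik}U+(\xi_2-\xi_1)(\partial_iU+\partial_kU)+(\xi_2-2\xi_1+\xi_0)U\ge-O(B/w^2).$$
This expression vanishes unless all three values of $u$ lie in $[-3,3]$. There, the second difference of $CB\,\Gamma(u)$ is $-CB/w^2$. Since $\Gamma$ is concave everywhere, $f_z$ is submodular.

Similarly, $|\partial_i(\xi U)|=O(B/w)$, while $CB\,\Gamma(u)$ increases by at least $CB/w$ with each element. So $f_z$ is monotone. Also $f_z(\emptyset)=0$ and $f_z([n])\le1$.

For $x\in X$, let $\iota(x)=(T,x\cap T)$, where $T$ is the active block. Condition 1 of Definition 4.2 holds with $a=1/(7CBwj)$.

Since $\sigma w\le1$, the density $e^{\tau(|x|-n/2)}/\cosh^n(\tau/2)$ of $\mu_{p(\tau)}$ relative to the uniform distribution is $\Theta(1)$ on the band. Thus $\nu_\sigma(X)=\Omega(jm/\ell)$. Any value $f_z(y)$ depends on at most $M(n+1)^r=2^{o(d)}$ bits. Each bit has a preimage of mass $O(2^{-d/2})$. This gives condition 2. ∎

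### 4.3 Proof of Theorem 4.1

Put $s=\sigma+\sqrt\alpha$ and $\Lambda=\log(1/\alpha)$. If $\delta<\alpha/s$, raise it to $\alpha/s\le\sqrt\alpha$. This makes learning easier and leaves $D$ unchanged. We may therefore assume that
$$1/\alpha=\delta sD^2,\qquad(2\alpha)^{-1/2}\le D\le1/\alpha,\qquad\alpha/2\le\delta\le\sqrt{c_0}.$$
Let $K$ be a large constant, and choose $c_0$ small in terms of $K$. Asymptotic notation now refers to $\alpha\to0$.

*Case 1: $s^2D\ge\Lambda^{-3}$.* Use Lemma 4.5 with $d=2\lfloor D/\Lambda^2\rfloor$ and $j=\lceil K\delta w\rceil\le w/100$. Then $\Pi\ge10\delta$. The case assumption gives $d^{3/2}=o(sD^2)$, so
$$dj\le d+K\delta(\sigma d^2+d^{3/2})=o(1/\alpha).$$
Hence $a>2\alpha$.

*Case 2: $s^2D<\Lambda^{-3}$.* Use Lemma 4.6 with
$$w=\lfloor1/(s\Lambda)\rfloor,\qquad\ell=\lceil Ds\rceil,\qquad j=\lceil K\delta\ell/m\rceil.$$
We check its hypotheses. The number $w$ is large because $s\le D^{-1/2}$. Clearly $\sigma w\le1$ and $\log w\le\Lambda$. Since $s^2\ge\alpha$,
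$$\ell^2\ge D^2s^2=\frac s{\alpha\delta}\ge\frac1{s\delta}\ge\frac{w\log w}\delta.$$
Thus $m\le\ell/2$, and $jm\le K\delta\ell+m\le\ell$. The case assumption gives $\ell=O(w/\Lambda^2)$, so $\ell\le w/\log w$.

Again $\Pi\ge10\delta$. We also have $a>2\alpha$, because
$$jw^2\log w\le w^2\Lambda+K\delta\ell^2w=O(1/(\alpha\Lambda)).$$

In both cases the family uses at most $1/\alpha$ variables and has $d=\Omega(D/\Lambda^2)$. Lemma 4.3 proves the first statement.

For $\ell_q$ error, take the maximizing $\alpha$ from Lemma 2.4. It satisfies $\varepsilon\le\alpha=O(1/D_q)$. By Markov's inequality, a learner with error $\varepsilon$ is an $(\alpha/c_0,(c_0\varepsilon/\alpha)^q)$-learner. These constants change $D$ by only a constant factor. ∎

### 4.4 Statistical Queries

The agnostic bound is also tight for $q=1$ among statistical query algorithms. The argument follows Dachman-Soled et al. [DFTWW15].

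**Corollary 4.9.** Let $\nu\in\{\nu_\sigma,\nu_{\rm Sh}\}$, let $\varepsilon$ be small, and let $n\ge16/\varepsilon^2$. If an algorithm agnostically learns $\mathcal F$ in $\ell_1$ with $Q\ge1$ statistical queries of tolerance $\eta\le1$, then $Q/\eta^2\ge n^{\tilde\Omega(D_1)}$.

*Proof.* Work first on $k=\lceil1/\varepsilon\rceil$ variables, and let $V$ be the space of Algorithm 1 with $W=[k]$. If every $f\in\mathcal F$ were within $4\varepsilon$ of $V$, Lemma 2.3 would learn to error $5\varepsilon$ from $k^{O(d)}$ examples. By Theorem 4.1, some $f$ is therefore farther than $4\varepsilon$ from $V$ for a degree $d=\tilde\Omega(D_1)$.

By duality, there is a $[-1,1]$-valued $g$ orthogonal to $V$ with $\langle f,g\rangle\ge4\varepsilon$. The density of $\mu_{p(\tau)}$ relative to $\nu$ depends only on $|x|$. So $g$ is orthogonal to all polynomials of degree at most $d$ under each $\mu_{p(\tau)}$.

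Take a prime $P\in[n/(2k),n/k]$. The graphs of polynomials of degree at most $d$, on $k$ points of $\mathbb F_P$, give at least $n^{d/2}$ sets $S\subseteq[n]$ of size $k$ with pairwise intersections at most $d$. The copies $g_S$ of $g$ on these sets are pairwise orthogonal under each $\mu_{p(\tau)}$, and hence under $\nu$.

Let the labels $y\in\{0,1\}$ satisfy $\mathbb E[2y-1\mid x]=g_S(x)$. A $[0,1]$-valued $h$ has error $1/2-\langle h,g_S\rangle$, so success requires $\langle h,g_S\rangle\ge3\varepsilon$. Answer every query as if the labels were fair coins. By Bessel's inequality, each answer is valid for all but $1/\eta^2$ choices of $S$, and the clipped output succeeds for at most $1/\varepsilon^2$ choices. Taking $S$ at random gives $Q/\eta^2+1/\varepsilon^2=\Omega(n^{d/2})$. ∎
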